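# TrimGrid: Tight Bounds for One-Round Multi-Dimensional Range Queries with Piecewise Linear Marginals under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

PriPL-Tree answers multi-dimensional range queries under local differential privacy (LDP) by fitting a few line segments to each attribute and adapting 2-D grids to them in a later round. We determine what piecewise linear marginals can achieve without that later round. Users hold independent samples of $m$ attributes with domain size $d$. Each marginal has at most $K\ge4$ linear pieces, and the dependence between attributes is arbitrary. Each $\lambda$-dimensional query must be answered within $\alpha$ with probability $3/4$.

For $\lambda\ge2$, $\epsilon\le1$ and $\alpha\le\frac12-\frac1{2\lambda}$, we find the optimal number of users for one-round $\epsilon$-LDP protocols, up to a factor depending only on $\lambda$. For fixed $\alpha$ it is $\Theta((m\log d\cdot\min\{K,\log d\})^k/\epsilon^2)$, where $k$ is the least degree of a polynomial approximating the AND of $\lambda$ bits with error below $\alpha$. A constant number of pieces therefore halves the exponent of $\log d$, while $\log d$ pieces are as hard as arbitrary data. As users are added, the optimal error descends through plateaus whose heights we give exactly.

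## 1 Introduction

Local differential privacy lets a collector estimate statistics from reports that users have randomized themselves. Range queries are a basic task in this model, and they become expensive when they involve several attributes with large domains.

PriPL-Tree, by Wang, Ye, Hu and Meng [1], combines three ideas to reduce this cost. It models each attribute by a **piecewise linear (PL) function**. It uses these models to choose the **adaptive grids** on which later users report. It then assembles $\lambda$-dimensional answers from **pairs of attributes**.

This design raises the question of what the PL model contributes by itself. A marginal with $K$ pieces has $O(K)$ parameters, so one might hope to collect all reports at once and lose little. Existing general bounds [2] do not settle this. They concern unrestricted distributions, and their upper and lower bounds hold at different accuracies. That difference matters here, because a constant change in accuracy changes the exponent.

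We answer the question with matching bounds. Let $E_j$ be the least uniform error with which a polynomial of degree at most $j$ approximates AND on $\{0,1\}^\lambda$, and put

$$\kappa(\gamma)=\min\{K\log(1/\gamma),\ \log d\}.$$

For $2\le\lambda\le m$, $K\ge4$, $\epsilon\le1$ and $0<\alpha\le\frac12-\frac1{2\lambda}$, the optimal number of users in one round is

$$\Theta_\lambda\left(\min_{j\le\lambda:\ E_j<\alpha}\ \frac{\big(m\,\log d\cdot\kappa(\alpha-E_j)\big)^j}{\epsilon^2(\alpha-E_j)^2}\right).\tag{1}$$

Our contributions are:

- **An optimal protocol.** TrimGrid attains (1) with one bit per user. It uses the marginals after collection to discard the light parts of a query.
- **A matching lower bound.** No one-round protocol improves on (1), even for piecewise constant marginals. The construction hides dependence on about $\kappa(\alpha-E_j)$ scales while keeping only $K$ pieces in each marginal.
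- **Exact error plateaus.** Let $V=m\log d\cdot\min\{K,\log d\}$ and $2\le k<\lambda$. With $N$ users and $V^k\ll N\epsilon^2\ll V^{k+1}$, the optimal one-round error tends to $E_k$.

For fixed $m,\lambda,\alpha$, two rounds need only $\Theta(\log d/\epsilon^2)$ users. The PL model therefore cannot replace adaptivity. All results concern the worst query, whereas the experiments in [1] average over random queries.

Section 2 defines the problem. Sections 3 and 4 give the protocol and the lower bound, and Section 5 evaluates their consequences. Sections 6 and 7 discuss related work and conclude. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Local Differential Privacy (LDP)

A randomizer $\mathcal R$ is $\epsilon$-LDP if $\Pr[\mathcal R(x)\in O]\le e^\epsilon\Pr[\mathcal R(x')\in O]$ for all inputs $x,x'$ and events $O$. Each user sends one report through such a randomizer.

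In a *one-round* protocol, the randomizers depend only on public randomness. With more rounds, they may also depend on reports from earlier rounds. A report may have any length and may depend on the user's whole record.

### 2.2 Problem Definition

The $N$ users hold independent samples from a distribution $p$ on $\{0,\dots,d-1\}^m$, where $d=2^D\ge4$. Logarithms have base 2.

We write $p\in\mathcal P_K$ if, for each attribute, the domain splits into at most $K$ intervals on each of which the marginal mass function is affine. The intervals are unknown. Taking $K=d$ allows every distribution.

A query $Q$ specifies ranges $R_1,\dots,R_\lambda$ on $\lambda$ distinct attributes. Its value $Q(p)$ is the probability that all these attributes lie in their ranges. Queries arrive after collection. A protocol is **$\alpha$-accurate** if its answers satisfy

$$\Pr\big[|\hat Q-Q(p)|<\alpha\big]\ge3/4\quad\text{for every }p\in\mathcal P_K\text{ and every }Q.$$

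Let $N_r(\alpha)$ be the least number of users of an $\alpha$-accurate $r$-round protocol. Taking medians over $O(\lambda\log(md))$ independent copies makes all queries accurate simultaneously.

**Throughout, $2\le\lambda\le m$, $K\ge4$ and $0<\epsilon\le1$. Implicit constants depend only on $\lambda$ unless we say otherwise.**

### 2.3 Existing Methods

A hierarchical tree [3] splits a range into its maximal dyadic subintervals. This *canonical decomposition* has at most two intervals of each length. Products of trees handle several attributes by assigning each user a combination of levels [4]. With $j$ attributes, there are about $D^j$ combinations of levels and about $D^j$ cells in a query. The variance pays for both.

Grid methods [1, 5] let each user report on one or two attributes. They reconstruct higher-dimensional answers from these reports.

### 2.4 Observations and Challenges

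**(1) Low-order marginals have an error floor.** The following lemma collects facts from classical approximation theory.

**Lemma 1.** *We have $E_1>E_2>\dots>E_\lambda=0$, with*

$$E_1=\frac12-\frac1{2\lambda},\qquad E_2=\frac{\lfloor(\lambda-1)^2/4\rfloor}{2\lfloor(\lambda-1)^2/4\rfloor+2\lambda},\qquad E_{\lambda-1}=2^{-\lambda}.$$

*For $1\le j\le\lambda$, there are permutation-invariant distributions $\mu^j_+,\mu^j_-$ on $\{0,1\}^\lambda$ such that:*

- *they give equal expectations to all polynomials of degree at most $j$;*
- *their probabilities of the all-ones vector satisfy $\mu^j_+(\mathbf 1)-\mu^j_-(\mathbf 1)=2E_j$;*
- *each bit takes both values with positive probability.*

Map each bit to a uniform value in the left or right half of the domain. The two resulting distributions have identical $j$-way marginals, and their answers to one query differ by $2E_j$. Hence a protocol that assigns each user at most $j$ attributes cannot be $E_j$-accurate, whatever its number of users or rounds. For PriPL-Tree, this floor is $1/8$ on 3-D queries and $2/9$ on 5-D queries.

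**(2) PL marginals make decompositions sparse.**

**Lemma 2.** *Let a distribution on $\{0,\dots,d-1\}$ have at most $K$ affine pieces, and let $0<\eta<1$. In the canonical decomposition of any range, the intervals other than the heaviest*

$$s(\eta)=\min\{2(D+1),\ K(2\lceil\log(8/\eta)\rceil+1)\}$$

*have total mass at most $\eta$.*

The challenge is that a one-round collector learns which levels matter only after all users have reported.

## 3 Trimmed Grids

### 3.1 Design Rationale

TrimGrid spreads users over all combinations of levels, so it still pays the first factor $D^j$ from Section 2.3. Lemma 2 reduces the second factor, because each range can be trimmed to $O(\kappa(\gamma))$ intervals at a loss of $O(\gamma)$. A polynomial of degree $j$, used as in [6], then turns $j$-way estimates into a $\lambda$-way answer with bias at most $E_j$.

### 3.2 Workflow of TrimGrid

The parameters are an order $j\in\{2,\dots,\lambda\}$ and a slack $\gamma\in(0,1/2]$. Put $\eta=\gamma/(48\lambda)$ and $s=s(\eta)=O(\kappa(\gamma))$.

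A *grid of order $t$* consists of $t$ attributes and a dyadic level for each. Its cells are the corresponding products of dyadic intervals. There are $\Gamma_t=\binom mt(D+1)^t$ such grids, and we regard each cell as labelled by its grid.

**Phase 1: Collection.** Half of the users have order $t=1$ and half have order $t=j$. All report simultaneously. Independently for each user, public randomness selects a uniform grid of that order and pairwise independent uniform signs $\sigma(c)$ for its cells. The report $Y$ is the sign of the user's own cell, flipped with probability $1/(e^\epsilon+1)$.

Let $r_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)\le3/\epsilon$. To estimate the total mass of a family $\mathcal C$ of order-$t$ cells, the collector averages

$$\Gamma_t\,r_\epsilon\,Y\sum_{c\in\mathcal C\text{ in the user's grid}}\sigma(c)\tag{2}$$

over the users of order $t$.

**Phase 2: Trimming.** Given a query, estimate the mass of each interval in the canonical decomposition of $R_i$ from the order-1 reports. Let $\tilde R_i$ be the union of the $s$ intervals with the largest estimates, or of all intervals if there are fewer.

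**Phase 3: Response.** Fix a polynomial $q(z)=\sum_{|S|\le j}q_S\prod_{i\in S}z_i$ that approximates AND within $E_j$. For each $S$, the set $\prod_{i\in S}\tilde R_i$ is a disjoint union of at most $s^j$ order-$j$ cells. If $|S|<j$, we pad it with the full domains of $j-|S|$ other attributes. Estimate its mass by (2), call the result $\hat f_S$, and return $\hat Q=\sum_Sq_S\hat f_S$.

### 3.3 Privacy and Performance Analysis

Each user applies binary randomized response once, so TrimGrid is $\epsilon$-LDP.

**Theorem 3.** *There is a constant $C_\lambda$ with the following property. If $N\ge C_\lambda(mD\kappa(\gamma))^j/(\epsilon\gamma)^2$, then for every $p\in\mathcal P_K$ and every query,*

$$|\hat Q-Q(p)|\le E_j+X,\qquad\text{where }X\ge0\text{ and }\mathbb EX\le\gamma/16.$$

*In particular, TrimGrid is $(E_j+\gamma)$-accurate.*

## 4 Lower Bound for One-Round Protocols

Fix $0<\alpha\le E_1$, and define

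$$k=\min\{j:E_j<\alpha\}\ge2,\qquad\gamma=\alpha-E_k,\qquad u=\frac{\gamma}{E_{k-1}-E_k}\in(0,1].$$

### 4.1 Design Rationale

We encode each bit by the side of a hidden threshold on which a value falls. Its distance from the threshold follows a mixture of hidden scales. The more scales the mixture has, the less a fixed randomizer learns about the bit.

The bits follow one of the two laws $(1-u)\mu^k_\pm+u\mu^{k-1}_\pm$, whose answers differ by exactly $2\alpha$. To distinguish them, a protocol must detect either a large interaction among at least $k+1$ bits or an interaction of size $u$ among $k$ bits.

Each scale normally adds two pieces to a marginal, which allows only $O(K)$ scales. To match Theorem 3, we give the small component about $\kappa(\gamma)$ scales. We then add balancing components that cancel the extra pieces in every marginal and are themselves hard to detect.

### 4.2 Workflow of the Construction

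**Step 1: Parameters.** Write $\mu_\pm=\mu^k_\pm$ and $\mu'_\pm=\mu^{k-1}_\pm$. Let $b_z$ and $b'_z$ be the probabilities that a given bit equals $z$ under $\mu_\pm$ and $\mu'_\pm$. They do not depend on the sign, because $k\ge2$. Put

$$M=\frac1{\min\{b_0,b_1\}},\qquad n=\min\{\lfloor K/2\rfloor-1,\ D-1\},\qquad W=\Big\lfloor\frac{D-1}n\Big\rfloor,$$

$$h=\max\Big\{1,\ \min\Big\{\lceil W/2\rceil,\ \Big\lfloor\log\frac1{\lambda Mu}\Big\rfloor\Big\}\Big\}.$$

Since $u=\Theta(\gamma)$ and $\log(1/\gamma)\ge1$, we have $h=\Omega(\min\{W,\log(1/\gamma)\})$. Also $nW\ge D/4$. Therefore

$$n=\Omega(\min\{K,D\}),\qquad nh=\Omega(\kappa(\gamma)).\tag{3}$$

**Step 2: Hidden choices.** Draw the following independently and uniformly, and call the collection $\theta$:

- a tuple of distinct attributes $(a_1,\dots,a_\lambda)$;
- thresholds $y_1,\dots,y_\lambda\in\{d/4,\dots,3d/4-1\}$;
- offsets $t_1,\dots,t_\lambda\in\{h-1,\dots,W-1\}$.

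The query $Q_\theta$ asks that attribute $a_i$ be at least $y_i$ for every $i$.

**Step 3: Kernels.** A *kernel* $G$ is a pair of distributions on the integers, with $G(0)$ supported in $[-d/4,0)$ and $G(1)$ in $[0,d/4)$. For $0\le\ell\le D-2$, let $U_\ell$ be the kernel that is uniform on $[-2^\ell,0)$ and $[0,2^\ell)$ respectively. Define a coarse kernel and a fine kernel by

$$T_i=\frac1n\sum_{v=0}^{n-1}U_{t_i+vW},\qquad F_i=\frac1{nh}\sum_{v=0}^{n-1}\sum_{e=0}^{h-1}U_{t_i+vW-e}.$$

Pointwise, $F_i\le2^{h-1}T_i$.

Given kernels $G_1,\dots,G_\lambda$ and $z\in\{0,1\}^\lambda$, let $P_z$ be the following product distribution. Attribute $a_i$ equals $y_i$ plus a sample from $G_i(z_i)$, and all other attributes are uniform. For a signed measure $\psi$ on $\{0,1\}^\lambda$, write

$$[G_1,\dots,G_\lambda]\psi=\sum_z\psi(z)P_z,$$

abbreviated to $[G]\psi$.

**Step 4: Mixing and balancing.** If $h=1$, then $F_i=T_i$, and we set

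$$p_\pm=(1-u)[T]\mu_\pm+u[F]\mu'_\pm.$$

If $h\ge2$, put $w=1-u-\lambda Mu$, $\zeta=\lambda Mu/w$ and $\beta_z=b'_z/(Mb_z)$. Define

$$H_i=(1+\zeta)T_i-\zeta F_i,\qquad B_i(z)=\beta_zT_i(z)+(1-\beta_z)F_i(z),$$

and set

$$p_\pm=w[H]\mu_\pm+u[F]\mu'_\pm+Mu\sum_{i=1}^\lambda[F_1,\dots,F_{i-1},B_i,F_{i+1},\dots,F_\lambda]\mu_\pm.\tag{4}$$

The kernel $B_i$ may expose its bit, since its scale depends on that bit. This is why each balancing component uses it in only one coordinate.

### 4.3 Error Analysis

**Lemma 4.** *For every $\theta$, both $p_+$ and $p_-$ are distributions whose marginals have at most $K$ constant pieces. Moreover, $Q_\theta(p_+)-Q_\theta(p_-)=2\alpha$.*

**Lemma 5.** *For every fixed function $g$ from records to $[-1,1]$,*

$$\mathbb E_\theta\Big(\sum_xg(x)\big(p_+(x)-p_-(x)\big)\Big)^2=O(\Lambda),\qquad\Lambda=\frac{\mathbf 1\{k<\lambda\}}{(mDn)^{k+1}}+\frac{\gamma^2}{(mDnh)^k}.$$

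These lemmas give the lower bound.

**Theorem 6.** *For $0<\alpha\le E_1$,*

$$N_1(\alpha)=\Omega\left(\frac1{\epsilon^2}\min\Big\{\frac{(mD\kappa(\gamma))^k}{\gamma^2},\ (mD\min\{K,D\})^{k+1}\Big\}\right),$$

*where the second entry is omitted if $k=\lambda$.*

On an integer domain, a function with $K$ constant pieces agrees with a continuous PL function with at most $2K-1$ segments. The theorem therefore also holds for the continuous model fitted in [1], with at least seven segments.

## 5 Evaluation of the Bounds

This section is analytical, and we report no experiments.

### 5.1 One-Round Results

**Overall Performance.**

**Theorem 7.** *For every $0<\alpha\le\frac12-\frac1{2\lambda}$, the quantity $N_1(\alpha)$ is given by (1).*

*Proof.* For the upper bound, apply Theorem 3 with slack $\alpha-E_j$. For the lower bound, the first entry in Theorem 6 gives the term $j=k$ of (1). If $k<\lambda$, Lemma 1 gives $\alpha-E_{k+1}\ge E_k-E_{k+1}=\Omega(1)$. The second entry then gives the term $j=k+1$, up to a constant. ∎

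**Impact of the Segment Number $K$.** Table 1 lists special cases. In its first three rows, constants also depend on $\alpha$.

*Table 1: Optimal number of users in one round.*

| Accuracy | Marginals | Order of $\epsilon^2N_1$ |
|---|---|---|
| fixed $\alpha\le E_1$ | $K=4$ | $(m\log d)^k$ |
| fixed $\alpha\le E_1$ | $4\le K\le\log d$ | $(mK\log d)^k$ |
| fixed $\alpha\le E_1$ | $K\ge\log d$, or arbitrary | $(m\log^2d)^k$ |
| any $\alpha\le2^{-\lambda}$ | any $K\ge4$ | $(m\log d\cdot\kappa(\alpha))^\lambda/\alpha^2$ |

In the last row, the PL assumption saves at most a constant factor once $K\log(1/\alpha)\ge\log d$.

**Impact of the User Number $N$.** Let $\alpha^*=\inf\{\alpha:N_1(\alpha)\le N\}$ be the optimal error, and recall that $V=mD\min\{K,D\}$.

**Corollary 8.** *Fix $2\le k<\lambda$. Along any sequence of parameters with $N\epsilon^2/V^k\to\infty$ and $N\epsilon^2/V^{k+1}\to0$, we have $\alpha^*\to E_k$.*

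*Proof.* For each fixed $\gamma\in(0,1/2]$, Theorem 3 eventually gives $\alpha^*\le E_k+\gamma$. Theorem 7 gives $N_1(E_k)=\Omega(V^{k+1}/\epsilon^2)$, so eventually $\alpha^*\ge E_k$. ∎

*Table 2: Values of $E_j$, computed from (5) in Appendix A.*

| $\lambda$ | $E_1$ | $E_2$ | $E_3$ | $E_4$ |
|---|---|---|---|---|
| 3 | 1/3 | 1/8 | 0 | 0 |
| 4 | 3/8 | 1/6 | 1/16 | 0 |
| 5 | 2/5 | 2/9 | 1/10 | 1/32 |

For 5-D queries, reporting on pairs is thus asymptotically optimal in one round while $V^2\ll N\epsilon^2\ll V^3$. Once $N\epsilon^2\gg V^3$, triples lower the error from $2/9$ to $1/10$.

### 5.2 Comparison with Adaptive Grids

For comparison, we record what a second round allows. The protocol combines the marginal-adapted grids of [1] with prefix-extending search [7].

**Proposition 9.** *For $2\le j\le\lambda$ and $0<\gamma\le1/2$,*

$$N_2(E_j+\gamma)=O\left(\frac{mD+m^j\log^{2j}(D/\gamma)}{\epsilon^2\gamma^2}\right).$$

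*For every $r$ and every $\alpha\le1/2$, we have $N_r(\alpha)=\Omega(mD/\epsilon^2)$.*

For fixed $m$, $\lambda$ and $\alpha\le E_1$, the ratio $N_1/N_2$ is therefore $\Theta(\min\{K,\log d\}^k\log^{k-1}d)$. It grows without bound even when $K=4$.

## 6 Related Work

**Range Queries under LDP:** Trees [3, 4] and grids [1, 5] are the basis of TrimGrid, and its sign reports follow Bassily and Smith [8]. Aamand et al. [9] separate adaptive from non-adaptive protocols for one-dimensional quantiles. Other recent work treats integrated CDF error for smooth densities [10] and agnostic learning of univariate densities [11].

**Lower Bounds under LDP:** The closest work is that of Edmonds, Nikolov and Ullman [2]. They characterize one-round simultaneous estimation of linear queries by an approximate factorization norm. Their bounds differ by a logarithm of the number of queries, and the lower bound holds at accuracy of order $\alpha/\log(1/\alpha)$. They obtain $\Omega(\log^2d)$ for thresholds and $(m/\lambda)^{\Omega(\sqrt\lambda)}$ for Boolean marginals.

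The factorization norm of boxes is $\Theta(\log^\lambda d)$ [12], so we claim no novelty for the $\log^{2\lambda}d$ behavior on unrestricted data at very small error. Theorem 7 adds the dependence on $K$, the exact exponent at each accuracy up to $E_1$, and the cost of approaching each plateau. Our reduction to bounded test functions follows [2] and Duchi, Jordan and Wainwright [13].

**Polynomial Methods:** The error floor of Section 2.4 is a form of approximate inclusion–exclusion, due to Linial and Nisan [14]. Thaler, Ullman and Vadhan [6] use polynomials to release marginals privately, and Wang, Gaboardi and Xu [15] do so under LDP. Composing a dual polynomial with a hard gadget comes from communication complexity [16, 17]. The part specific to our problem is the multi-scale construction (4), which keeps the marginals within $K$ pieces.

## 7 Conclusion

We determined the one-round sample complexity of $\lambda$-dimensional range queries with PL marginals, for $\lambda\ge2$, $K\ge4$, $\epsilon\le1$ and $\alpha\le\frac12-\frac1{2\lambda}$. The PL model reduces the number of cells that a query must combine. It does not remove the cost of collecting reports before the relevant scales are known.

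We have not determined the dependence on growing $\lambda$, the behavior at large $\epsilon$, or the two-round complexity in every regime.

## A Technical Details for the Observations

### A.1 Proof of Lemma 1

Averaging over permutations of the bits shows that $E_j$ is the best error in approximating $\mathbf 1\{x=0\}$ on $\{0,\dots,\lambda\}$ by a univariate polynomial of degree at most $j$. Here $x$ counts the zero bits.

For $j<\lambda$, the discrete Chebyshev theorem [18] gives two facts. First, the error of a best approximant attains $\pm E_j$ with alternating signs at $j+2$ points. Second,

$$E_j=\max_{Z}\frac{|w_0|}{\sum_{x\in Z}|w_x|},\qquad w_x=\prod_{x'\in Z\setminus\{x\}}\frac1{x-x'},\tag{5}$$

where $Z$ ranges over the $(j+2)$-subsets of $\{0,\dots,\lambda\}$ containing $0$. The weights $w_x$ alternate in sign and sum to zero. This gives the three stated values:

- For $Z=\{0<a<b\}$, the ratio is $(b-a)/(2b)$. It is largest at $a=1$, $b=\lambda$.
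- For $Z=\{0<a<t<b\}$, the ratio is $\frac12\big(1+\frac{ab}{(t-a)(b-t)}\big)^{-1}$. It is largest at $a=1$, $b=\lambda$, $t=\lfloor(\lambda+1)/2\rfloor$.
- For $Z=\{0,\dots,\lambda\}$, the $|w_x|$ are proportional to $\binom\lambda x$, and the ratio is $2^{-\lambda}$.

AND has degree $\lambda$, so $E_\lambda=0<E_{\lambda-1}$. Suppose that $E_{j+1}=E_j$ with $j+1<\lambda$. A best approximant of degree at most $j$ is then also best for degree $j+1$, so its error alternates at $j+3$ points. At least $j+2$ of these are positive integers, where the target vanishes. The approximant thus changes sign $j+1$ times, which is impossible.

For $j<\lambda$, linear programming duality gives a signed measure $\psi$ with $\|\psi\|_1=1$ and $\psi(\mathbf 1)=E_j$ that annihilates all polynomials of degree at most $j$. Let $\mu^j_\pm$ be twice its positive and negative parts, averaged over permutations. If a bit were constant, both distributions would be the same point mass, contradicting $E_j>0$. For $j=\lambda$, take both distributions uniform. ∎

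### A.2 Proof of Lemma 2

The decomposition has at most $2(D+1)$ intervals. They are disjoint, so at most $K-1$ of them meet more than one piece.

Consider a piece $A$. A nonnegative affine function on $A$ is at most twice its average, so every $I\subseteq A$ has $p(I)\le2p(A)|I|/|A|$.

The decomposition has at most two intervals of each dyadic length. Those inside $A$ with length at most $\eta|A|/8$ therefore have total length at most $\eta|A|/2$, and total mass at most $\eta p(A)$. At most $2\lceil\log(8/\eta)\rceil$ other intervals lie inside $A$. Summing over the pieces proves the lemma. ∎

## B Error Analysis of TrimGrid

**Proof of Theorem 3.** We may assume that $N$ is even. Given the record, grid and signs, $r_\epsilon Y$ has mean equal to the sign of the user's cell. Pairwise independence then shows that (2) has mean $\sum_{c\in\mathcal C}p(c)$. Since $Y^2=1$, its second moment is $r_\epsilon^2\Gamma_t|\mathcal C|$. The average over $N/2$ users therefore has variance at most

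$$2r_\epsilon^2\Gamma_t|\mathcal C|/N.\tag{6}$$

*Trimming error.* Let $\mathcal D$ be the canonical decomposition of $R_i$, and let $e_I$ be the estimation error for $I\in\mathcal D$. Let $\mathcal K$ be the retained intervals, and let $\mathcal K^*$ be the same number of truly heaviest intervals. Since $\mathcal K$ maximizes the estimated total,

$$\sum_{I\in\mathcal K^*}p(I)-\sum_{I\in\mathcal K}p(I)\le\sum_{I\in\mathcal K\triangle\mathcal K^*}|e_I|\le\Big(2s\sum_{I\in\mathcal D}e_I^2\Big)^{1/2}.$$

Lemma 2, Jensen's inequality and (6) give

$$\mathbb E\,p(R_i\setminus\tilde R_i)\le\eta+\sqrt{8r_\epsilon^2\,sm(D+1)^2/N}.$$

*Response error.* Condition on the order-1 reports and their public randomness. This fixes the sets $\tilde R_i$ and leaves the other reports unaffected. Let $z_i$ indicate that the $i$-th queried attribute lies in $\tilde R_i$.

The conditional mean of $\hat Q$ is $\bar Q=\mathbb E_p\,q(z)$. It is within $E_j$ of $p(\prod_i\tilde R_i)$, which is within $\sum_ip(R_i\setminus\tilde R_i)$ of $Q(p)$. We may thus take

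$$X=\sum_ip(R_i\setminus\tilde R_i)+|\hat Q-\bar Q|.$$

Applying (6) to each $\hat f_S$ gives

$$\mathbb EX\le\lambda\eta+\lambda\sqrt{\frac{8r_\epsilon^2sm(D+1)^2}N}+\sum_S|q_S|\sqrt{\frac{2r_\epsilon^2\Gamma_js^j}N}.$$

The first term equals $\gamma/48$. Because $j\ge2$, both $sm(D+1)^2$ and $\Gamma_js^j$ are $O((mD\kappa(\gamma))^j)$. Also $\sum_S|q_S|=O(1)$. For large enough $C_\lambda$, the other two terms are therefore each at most $\gamma/48$. Markov's inequality gives the accuracy claim. ∎

## C Error Analysis of the Lower Bound

### C.1 Proof of Lemma 4

Suppose that $h\ge2$. Then $u\le\lambda Mu\le2^{-h}\le1/4$. Hence $w\ge1/2$ and $\zeta\le2^{1-h}\le1/2$. It follows that $\zeta F_i\le T_i$, so $H_i$ is a kernel. Since $0\le\beta_z\le1$, so is $B_i$. The weights in (4) sum to one.

In the marginal of attribute $a_i$, the coefficient of the shifted distribution $F_i(z)$ is

$$-w\zeta b_z+ub'_z+(\lambda-1)Mub_z+Mub_z(1-\beta_z)=0,$$

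because $w\zeta=\lambda Mu$ and $Mb_z\beta_z=b'_z$. This marginal is therefore a mixture of $T_i(0)$ and $T_i(1)$, shifted by $y_i$. The same holds directly when $h=1$.

Such a mixture changes value only at $y_i$ and at the points $y_i\pm2^{t_i+vW}$. It has at most $2n+2\le K$ pieces. All other marginals are uniform.

For every kernel, attribute $a_i$ is at least $y_i$ exactly when $z_i=1$. In both cases of Step 4, the overall law of $z$ is $(1-u)\mu_\pm+u\mu'_\pm$. The answers thus differ by $2(1-u)E_k+2uE_{k-1}=2\alpha$. ∎

### C.2 Two Fourier Estimates

Identify the domain with $\mathbb Z_d$. For a signed measure $\Delta$, write $\hat\Delta(\omega)=\sum_x\Delta(x)e^{2\pi\mathrm i\omega x/d}$. For a kernel $G$, put

$$\nu_G=\tfrac12(G(1)+G(0)),\qquad\Delta_G=\tfrac12(G(1)-G(0)).$$

The *visibility* of a random kernel is $\operatorname{vis}(G)=\max_\omega\mathbb E|\hat\Delta_G(\omega)|^2$. It is always at most 1.

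**Lemma 10.** *Let $\rho=288/(nD)$. Then $\operatorname{vis}(T_i)\le\rho$ and $\operatorname{vis}(F_i)\le\rho/h$. If $h\ge2$, then $\operatorname{vis}(H_i)\le4\rho$.*

*Proof.* All three transforms vanish at $\omega=0$. Otherwise, let $\xi\in(0,1/2]$ be the distance from $\omega/d$ to the nearest integer. Summing a geometric series gives

$$f_\ell:=|\hat\Delta_{U_\ell}(\omega)|=\frac{\sin^2(\pi2^\ell\xi)}{2^\ell\sin(\pi\xi)}\le\min\Big\{\pi2^\ell\xi,\ \frac1{2^{\ell+1}\xi}\Big\}.$$

Splitting the sum at $2^\ell\xi=1/2$ gives $\sum_\ell f_\ell\le\pi+2<6$.

Suppose that $G$ averages $U_\ell$ over a random set $J$ of fixed size. Then

$$\mathbb E|\hat\Delta_G(\omega)|^2\le\frac{\mathbb E(\sum_{\ell\in J}f_\ell)^2}{|J|^2}\le\frac{6\sum_\ell f_\ell\Pr[\ell\in J]}{|J|^2}\le\frac{36\max_\ell\Pr[\ell\in J]}{|J|^2}.$$

The offset $t_i$ has $W-h+1\ge W/2$ possible values. For $T_i$, we have $|J|=n$ and $\Pr[\ell\in J]\le2/W$. For $F_i$, we have $|J|=nh$ and $\Pr[\ell\in J]\le2h/W$. The first two claims follow from $nW\ge D/4$.

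Finally, the triangle inequality in $L^2$ gives $\operatorname{vis}(H_i)\le(1+2\zeta)^2\rho\le4\rho$. ∎

**Lemma 11.** *Let each kernel $G_i$ depend only on $t_i$. Let $1\le j\le\lambda$, and let $\psi$ satisfy $\|\psi\|_1\le2$ and annihilate all polynomials of degree less than $j$. For every fixed $g$ with $|g|\le1$,*

$$\mathbb E_\theta\langle g,[G]\psi\rangle^2\le4\cdot8^\lambda\Big(\frac\lambda m\Big)^j\max_{|S|\ge j}\prod_{i\in S}\operatorname{vis}(G_i).$$

*Proof.* Let the thresholds be uniform on all of $\mathbb Z_d$, with cyclic shifts. The original law is this law conditioned on an event of probability $2^{-\lambda}$. The change therefore costs a factor of at most $2^\lambda$.

Substituting $G_i(z)=\nu_{G_i}+(2z-1)\Delta_{G_i}$ gives

$$[G]\psi=\sum_Sc_S\Pi_S,\qquad c_S=\sum_z\psi(z)\prod_{i\in S}(2z_i-1).$$

Here $\Pi_S$ is a product of signed measures. On attribute $a_i$ it has $\Delta_{G_i}$ if $i\in S$ and $\nu_{G_i}$ otherwise, shifted by $y_i$. It is uniform on the other attributes. We have $|c_S|\le2$, and $c_S=0$ for $|S|<j$.

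Expand $g(x)=\sum_{\omega\in\mathbb Z_d^m}g_\omega e^{2\pi\mathrm i\omega\cdot x/d}$, so that $\sum_\omega|g_\omega|^2\le1$. Parseval's identity in $y$, together with $|\hat\nu_{G_i}|\le1$, gives

$$\mathbb E_y\langle g,\Pi_S\rangle^2\le\sum_{\omega:\ \operatorname{supp}\omega\subseteq\{a_1,\dots,a_\lambda\}}|g_\omega|^2\prod_{i\in S}|\hat\Delta_{G_i}(\omega_{a_i})|^2.$$

Let $|S|\ge j$. Since $\hat\Delta_{G_i}(0)=0$, only frequencies with $|\operatorname{supp}\omega|\ge j$ contribute. Averaging over the independent offsets bounds each product by $\prod_{i\in S}\operatorname{vis}(G_i)$. A fixed set of at least $j$ attributes lies in the random tuple with probability at most $(\lambda/m)^j$. Hence

$$\mathbb E\langle g,\Pi_S\rangle^2\le(\lambda/m)^j\prod_{i\in S}\operatorname{vis}(G_i).$$

Cauchy–Schwarz over the at most $2^\lambda$ sets $S$ contributes the remaining factor $4\cdot4^\lambda$. ∎

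### C.3 Proof of Lemma 5

The difference $p_+-p_-$ is a sum of at most $\lambda+2$ terms. It suffices to bound the mean square of each, using Lemmas 10 and 11.

- **The small component.** The measure $\mu'_+-\mu'_-$ annihilates degrees below $k$, and all its kernels are fine. It contributes $O(u^2m^{-k}(\rho/h)^k)$.
- **The main component.** If $k=\lambda$, then $\mu_+=\mu_-$ and this term vanishes. Otherwise $\mu_+-\mu_-$ annihilates degrees below $k+1$, and each kernel has visibility at most $4\rho$. It contributes $O((\rho/m)^{k+1})$.
- **The balancing components.** These also vanish if $k=\lambda$. Otherwise every set of at least $k+1$ coordinates contains at least $k$ fine kernels. Each component contributes $O(u^2m^{-(k+1)}(\rho/h)^k)$.

Substituting $u=\Theta(\gamma)$ and $\rho=288/(nD)$ gives $O(\Lambda)$. ∎

### C.4 Proof of Theorem 6

Fix an $\epsilon$-LDP randomizer $\mathcal R$, and let $P_0$ be its output law on some fixed record. Write the density of $\mathcal R(x)$ with respect to $P_0$, at output $o$, as $1+g_o(x)$. This density lies in $[e^{-\epsilon},e^\epsilon]$, so $|g_o|\le2\epsilon$. Bounding KL divergence by $\chi^2$ divergence gives

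$$\mathrm{KL}(\mathcal Rp_+\,\|\,\mathcal Rp_-)\le e^\epsilon\int\langle g_o,p_+-p_-\rangle^2\,dP_0(o).\tag{7}$$

By Lemma 5, the right side has expectation $O(\epsilon^2\Lambda)$ over $\theta$.

Include the public randomness in the transcript. Given that randomness, the randomizers of a one-round protocol are fixed and do not depend on $\theta$. For each $\theta$ and each sign, the reports are then independent. The KL divergence between the two transcript laws therefore has expectation $O(N\epsilon^2\Lambda)$.

Now fix $\theta$. By Lemma 4, the open intervals of radius $\alpha$ around $Q_\theta(p_+)$ and $Q_\theta(p_-)$ are disjoint. An $\alpha$-accurate protocol thus has transcript laws at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

This holds for every $\theta$, so $N=\Omega(1/(\epsilon^2\Lambda))$. Applying (3) completes the proof. ∎

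## D Error Analysis of Adaptive Grids

**Proof of Proposition 9.**

*First round.* Put $\eta=\gamma/(12\lambda)$ and $\tau=\lceil\log(D/\eta)\rceil$. For each attribute, form a tree from the dyadic levels $0,\tau,2\tau,\dots$ below $D$, together with level $D$. Assign $O(\tau/(\epsilon\eta)^2)$ users to each non-root level. They send sign reports as in Section 3.2 on that fixed grid. The mass of a node $c$ is estimated by averaging $r_\epsilon Y\sigma(c)$. This round uses $O(m(D+\tau)/(\epsilon\gamma)^2)$ users.

For a given attribute, at most $D2^\tau/\eta\le4^\tau$ nodes have a parent of true mass at least $\eta$. By Hoeffding's inequality and a union bound, all of them are estimated within $\eta$ with probability at least $1-1/(8\lambda)$.

Expand the root. Then, from the top down, expand each non-singleton node whose estimate is at least $2\eta$. On the event above, every expanded node has mass at least $\eta$, by induction. The leaves then partition the domain into at most $4^\tau$ intervals, each a singleton or of mass at most $3\eta$. If more than $4^\tau$ leaves arise, use the trivial partition.

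*Second round.* New users replace each value by the index of its leaf and run TrimGrid with $d=K=4^\tau$. By Theorem 3, $O((m\tau^2)^j/(\epsilon\gamma)^2)$ users suffice.

Round each queried range inward to a union of leaves. With probability at least $7/8$, the first round succeeds on all $\lambda$ queried attributes. Rounding then loses at most $6\lambda\eta=\gamma/2$. By Markov's inequality, $X<\gamma/2$ with probability at least $7/8$. The error is thus below $E_j+\gamma$ with probability at least $3/4$.

*Lower bound.* Let $p$ be the point mass at a uniformly random record $x$. Each marginal has at most three pieces. List the $mD$ bits of $x$ attribute by attribute, most significant first.

Given the earlier bits, the next bit is the answer to one threshold query, padded with full ranges. An accurate protocol recovers it with probability at least $3/4$. Fano's inequality and the chain rule show that the transcript has mutual information $\Omega(mD)$ with $x$.

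On the other hand, (7) bounds the divergence between any two output laws of a randomizer by $O(\epsilon^2)$. This holds conditionally on all earlier reports. The mutual information is therefore $O(N\epsilon^2)$ for any number of rounds. ∎
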